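# On Sharp Bounds and Efficient Inference for Mediator Effects under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for one mediator among several interacting ones usually assumes an acyclic graph whose equivalence class can be learned. This paper bounds the individual mediation effect without learning a graph and without acyclicity. We assume a bounded outcome, positivity, an unconfounded exposure, and that the mechanisms of the outcome and of the mediator under study are unchanged by intervening on that mediator. For a finite-valued mediator, the feedback is unrestricted and we obtain the exact identified set. For a continuous mediator, we also bound the local loop gain. If the mediators have a joint density, both endpoints are then approached by independent-error systems arbitrarily close to the observed law. With nuisance estimates converging faster than $n^{-1/4}$, we construct uniformly valid confidence intervals. The endpoint estimators are semiparametrically efficient when the mediator is bounded away from conditional independence of the others. In the Gaussian linear model the sharp interval under a loop-gain bound has a closed form, and deciding whether acyclicity shortens it substantially is NP-hard.

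## 1. Introduction

Mediation analysis asks how much of the effect of an exposure passes through each intermediate variable. With several mediators, the answer for one of them depends on which of the others it influences. Chakrabortty, Nandy and Li (2018), building on Maathuis, Kalisch and Bühlmann (2009), treated this question for linear models on an unknown directed acyclic graph (DAG). Wei, Cai, Shi and Song (2024) defined the total, direct and indirect effects $TM_j$, $DM_j$ and $IM_j$ of a mediator without linearity, and proposed semiparametric estimators. Both papers learn the Markov equivalence class (MEC) of the graph and average the effect over its members.

This approach has two weak points. First, faithfulness does not allow the MEC to be learned uniformly (Robins et al., 2003), and the usual stronger assumption is restrictive (Uhler et al., 2013). Second, mediators recorded at one visit may act on one another. Psychiatric symptoms are a standard example (Borsboom and Cramer, 2013). Indeed, the graph that Wei et al. report for their trauma study contains, as drawn, the cycle PTSD → distress → ASD → PTSD. We therefore ask what the data say about $TM_j$ when the graph is unknown and need not be acyclic.

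Related work falls into three groups. The first retains acyclicity and enumerates or bounds the effects compatible with the data (Guo and Perković, 2021; Bellot, 2023; Zhao, 2026). The second studies cyclic structural models (Bongers et al., 2021), and obtains identification from linearity together with non-Gaussian errors or experiments (Lacerda et al., 2008; Hyttinen, Eberhardt and Hoyer, 2012). With Gaussian errors, a single cycle generically leaves infinitely many equivalent parameter values (arXiv:2612.18781). The third derives bounds in particular simultaneous systems, such as linear supply and demand (Leamer, 1981) and parametric binary games (Tamer, 2003). To our knowledge, sharp nonparametric bounds under an unknown, possibly cyclic graph have not been available.

### Our Contributions

1. **Identification.** We derive one convex inequality for the interventional laws (Theorem 4.1), under positivity and stable mechanisms, and with a loop-gain bound if the mediator is continuous. For a bounded outcome, its dual gives an interval for $TM_j$. This is the exact identified set for a finite-valued mediator. For continuous mediators with a density, no interval valid over piecewise smooth independent-error systems can improve on it (Theorem 4.3).

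2. **Estimation.** Under nuisance rate conditions, we give confidence intervals that are uniformly valid without faithfulness or structure learning. If the mediator is bounded away from conditional independence of the others, the endpoint estimators are efficient, with no margin condition (Theorems 6.1 and 7.2).

3. **The cost of acyclicity.** For the Gaussian semi-linear model we find the sharp interval under each bound on the loop gain (Theorem 5.1). It is NP-hard to distinguish whether the effects in the MEC span almost all or almost none of the interval for reinforcing feedback. Computing the MEC average exactly is #P-hard (Theorem 5.2).

Sections 2 and 3 give the model and the effects. Section 4 derives the bounds, and Section 5 treats the semi-linear model. Sections 6 and 7 concern estimation, and Section 8 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries

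### 2.1 Notation

We observe i.i.d. copies of $(C,A,M,Y)$, with covariates $C$, a binary exposure $A$, mediators $M\in\mathbb R^p$ for $p\ge2$, and an outcome $Y$. Fix $j$ and put
$$W=(C,A),\qquad X=M_j,\qquad Z=M_{-j}.$$
We treat two cases together.

- In the *finite case*, $X$ has a finite range $\mathcal X$, $\nu$ is counting measure, and $\Gamma=1$.
- In the *continuous case*, $\mathcal X=[0,1]$, $\nu$ is Lebesgue measure, and $\Gamma\ge1$ is the constant in Assumption 2.2.

Unmarked integrals are over $x$ with respect to $\nu$, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

Let $Q_w$ be the law of $Z$ given $W=w$, and write $E_w$ for expectation given $W=w$. Let $r_x(w,z)$ be the density of $X$ given $(W,Z)$, and $\omega_x(c)$ its density given $C$. Put
$$\mu_x(w,z)=E[Y\mid W=w,X=x,Z=z],\quad \pi_a(c)=P(A=a\mid C=c),\quad \kappa(w)=E_wY.$$

**Assumption 2.1 (Positivity).** $Y\in[0,1]$, and for some $\varepsilon>0$, almost everywhere,
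$$\pi_a\ge\varepsilon,\qquad \varepsilon\le r_x\le1/\varepsilon,\qquad \varepsilon\le\mu_x\le1-\varepsilon.$$

### 2.2 Structural Assumption

Let $Z(x)\in\mathbb R^{p-1}$ and $Y(x)\in[0,1]$ be the values of the other mediators and the outcome when $X$ is held at $x$. Let $N(x)\in\mathcal X$ be the value that the mechanism of $X$ would then return. This is the natural value of Richardson and Robins (2013). Without feedback, $N(x)=X$. All three processes are jointly measurable.

**Assumption 2.2.** The following hold conditionally on $W=w$.

(i) *Equilibrium.* $Z(X)=Z$, $Y(X)=Y$ and $N(X)=X$.

(ii) *Stable mechanisms.* There are a density $m(\cdot\mid z)$ and a $[0,1]$-valued version of $\mu$ such that, for every $x$, given $Z(x)=z$, the variable $N(x)$ has density $m(\cdot\mid z)$ and $Y(x)$ has mean $\mu_x(w,z)$.

(iii) *Loop gain (continuous case only).* The density $m$ is bounded, and is continuous in its first argument outside a finite set not depending on $z$. Almost surely, as $x\to X$,
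$$Z(x)\to Z,\qquad \limsup\frac{|N(x)-x|}{|x-X|}\le\Gamma.$$

The main example is a structural system
$$X=f_X(W,Z,U),\qquad Z=f_Z(W,X,V),\qquad Y=f_Y(W,X,Z,\epsilon_Y),\tag{2.1}$$
where, given $W$, $U$ is independent of $V$ and $\epsilon_Y$ is independent of $(U,V,X)$. Set $Z(x)=f_Z(W,x,V)$ and $N(x)=f_X(W,Z(x),U)$. Parts (i) and (ii) then hold whenever $f_X(w,z,U)$ has a density.

Here $f_Z$ is the solved form of the equations for the other mediators. Those equations may contain cycles and hidden common causes. If (2.1) has several solutions, any of them may be the observed one.

The *loop gain* is $\ell=N'(X)$, when this derivative exists. The bound in (iii) then reads $|1-\ell|\le\Gamma$. Thus $\Gamma=1$ covers absent or reinforcing feedback, $0\le\ell\le1$. The choice $\Gamma=2$ covers every loop with $|\ell|\le1$, whatever its sign.

## 3. Definition of Causal Effects

Put $\varrho_x(w)=E_wY(x)$. Throughout, the exposure is unconfounded given $C$. Hence $\varrho_x(c,a)$ is the mean of $Y$ given $C=c$ under $do(A=a,M_j=x)$, and the total effect is $TE=E[\kappa(C,1)-\kappa(C,0)]$.

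**Definition 3.1 (Wei et al., 2024).** The total effect of the mediator $M_j$ is
$$TM_j=TE-\Psi_1+\Psi_0,\qquad \Psi_a=E\int\omega_x(C)\,\varrho_x(C,a).$$
Its indirect effect is $IM_j=TM_j-DM_j$.

Their direct effect $DM_j$ is a functional of the observed law that involves no graph; see also Benkeser and Ran (2021). Bounds for $TM_j$ therefore give bounds for $IM_j$ by subtraction.

For a DAG $\mathcal G_M$ on the mediators, $\varrho_x$ is obtained by adjusting for the parents of $M_j$. We write $TM_j(\mathcal G_M)$ for the result.

## 4. Sharp Bounds

### 4.1 The Feedback Inequality

Let $K_x$ be the law of $Z(x)$ given $W=w$. Let $h_x$ be the density of its absolutely continuous part with respect to $Q_w$.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, for almost every $(w,z)$,
$$\int\frac{r_x(w,z)}{h_x(w,z)}\le\Gamma.\tag{4.1}$$
Conversely, in the finite case, every family $(K_x)$ satisfying (4.1) arises from a model that satisfies Assumption 2.2 and has the given observed law.

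In the finite case, a unit can be observed at $(x,z)$ only if $x$ produces $z$ and $z$ produces $x$. This gives $r_x\le h_x\,m(x\mid z)$, an upper-probability argument of the kind used by Tamer (2003); see also Pearl and Dechter (1996). Dividing by $h_x$ and summing over $x$ removes the unknown mechanism. What remains is a convex constraint on the interventional laws alone.

For example, let $X$, $Z$ and $Z(x)$ be binary, with $X$ and $Z$ uniform and $P(X=Z)=1/2+\delta>1/2$. By convexity and symmetry, the extremes of $P(Z(1)=1)-P(Z(0)=1)$ occur when these probabilities are $t$ and $1-t$. Then (4.1) gives $1/2\le t\le1/2+\delta$. The effect ranges over $[0,2\delta]$, whereas the bounds of Manski (1990) have width one.

**Corollary 4.2.** Under Assumptions 2.1 and 2.2, with $I$ denoting conditional mutual information,
$$E\big[\{\varrho_X(W)-E(Y\mid W,X)\}^2\big]\le\tfrac12\{I(X;Z\mid W)+\log\Gamma\}.$$

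In particular, if $\Gamma=1$ and $M_j$ is independent of the other mediators given $W$, then $TM_j$ is point identified.

### 4.2 The Identified Set

For nonnegative functions $r$ and $s$ of $x$, define
$$\Phi(r,s)=\frac1\Gamma\Big(\int\sqrt{r_xs_x}\Big)^2,\qquad G_w(b)=E_w\Phi(r,\omega\mu+b)-\int b_x,$$
and
$$\Lambda_a(Y)=E\Big[\sup_{b\ge0}G_{(C,a)}(b)\Big].\tag{4.2}$$
The supremum is over bounded functions $b$ on $\mathcal X$. It is a concave maximization, with $|\mathcal X|$ variables in the finite case. Define $\Lambda_a(1-Y)$ by replacing $\mu$ with $1-\mu$, and put
$$TM_j^-=TE-1+\Lambda_1(1-Y)+\Lambda_0(Y),$$
$$TM_j^+=TE+1-\Lambda_1(Y)-\Lambda_0(1-Y).$$

**Theorem 4.3.** Let the observed law $P$ satisfy Assumption 2.1.

(i) Under Assumption 2.2, $TM_j\in[TM_j^-,TM_j^+]$. This interval also contains $TM_j(\mathcal G_M)$ for every DAG $\mathcal G_M$.

(ii) In the finite case, every point of the interval is the value of $TM_j$ in a model that satisfies Assumption 2.2 and has observed law $P$.

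(iii) In the continuous case, suppose $M$ has a Lebesgue density given $(W,Y)$. For either endpoint and every $\eta>0$, there is a system (2.1) such that:

- it satisfies Assumption 2.2, has independent $U,V,\epsilon_Y$, and almost surely has a unique equilibrium;
- its observed law is within $\eta$ of $P$ in total variation;
- its $TM_j$ is within $\eta$ of that endpoint.

Part (iii) gives sharpness for statistical purposes. Suppose $[\hat L,\hat U]$ has coverage $1-\alpha$ over these systems at some sample size. Letting $\eta\to0$ yields
$$P(\hat L\le TM_j^-)\ge1-\alpha,\qquad P(\hat U\ge TM_j^+)\ge1-\alpha.$$

Assumption 2.2 allows an intervention to move $Z$ to states that are never observed. This can be excluded.

**Proposition 4.4.** In the finite case, add $K_x\ll Q_w$ to Assumptions 2.1 and 2.2. The closure of the identified set is then the interval above, with the constraint in (4.2) relaxed to $b_x\ge-\omega_x\operatorname{ess\,inf}_z\mu_x$, and likewise for $1-Y$.

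## 5. The Semi-Linear Model

### 5.1 A Closed Form

In this section Assumptions 2.1 and 2.2 are replaced by the semi-linear model of Wei et al., with cycles allowed:
$$M=B_{MC}^\top C+\beta_{MA}A+B^\top M+\epsilon_M,\qquad Y=\beta_{YC}^\top C+\alpha_{YA}A+\beta^\top M+\epsilon_Y.\tag{5.1}$$
The matrix $B$ has zero diagonal, and $I-B$ and $I-B_{-j,-j}$ are invertible. The errors $\epsilon_M$ and $\epsilon_Y$ are centered, and independent of each other and of $W$. The coordinate $\epsilon_{M,j}$ is uncorrelated with the other coordinates. The matrix $\Sigma=\operatorname{cov}(M\mid W)$ is positive definite.

Let $\theta_j$ be the coefficient of $A$ in $E[M_j\mid W]$. Put $v=dZ(x)/dx$ and $q=B_{-j,j}$. The loop gain is $\ell=q^\top v$, and
$$DM_j=\theta_j\beta_j,\qquad IM_j=\theta_j\beta_{-j}^\top v.$$
Define the identified quantities
$$v_0=\Sigma_{-j,j}/\Sigma_{jj},\qquad \Omega=\Sigma_{-j,-j}/\Sigma_{jj}-v_0v_0^\top,\qquad R^2=1-\{\Sigma_{jj}(\Sigma^{-1})_{jj}\}^{-1}.$$

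**Theorem 5.1.** Let $\Gamma\ge1$. If (5.1) holds with $1-\Gamma\le\ell<1$, then
$$\Big|IM_j-\Big(1-\frac\Gamma2\Big)\theta_j\beta_{-j}^\top v_0\Big|\le|\theta_j|\sqrt{\beta_{-j}^\top\Omega\beta_{-j}}\;\sqrt{\Gamma-1+\frac{\Gamma^2R^2}{4(1-R^2)}}.$$
If the errors are Gaussian, every value in this interval is attained by such a model with the same observed law and mutually independent errors.

For $\Gamma=1$, the formula coincides with the extreme bounds for a regression coefficient under linear restrictions on the controls (Chamberlain and Leamer, 1976; Leamer, 1978). Theorem 5.1 shows that those bounds are exactly the identified set under reinforcing feedback. Leamer (1981) treats the two-variable simultaneous system.

### 5.2 The Cost of Using Acyclicity

Let $\mathcal I$ be the interval for $TM_j$ given by Theorem 5.1 with $\Gamma=1$. Let $\mathcal J$ be the smallest interval containing $TM_j(\mathcal G_M)$ for all $\mathcal G_M$ in the MEC. A DAG has $\ell=0$, so $\mathcal J\subseteq\mathcal I$.

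An *instance* is a Gaussian law of the form (5.1) with rational parameters, no covariates, $\theta_j=1$, and $\Sigma$ faithful to a complete DAG.

**Theorem 5.2.** Fix $\eta\in(0,1/2)$.

(i) It is NP-hard to distinguish instances with $|\mathcal J|\ge(1-\eta)|\mathcal I|$ from instances with $|\mathcal J|\le\eta|\mathcal I|$. This holds even when $\operatorname{cov}\{(M,Y)\mid A\}$ has condition number polynomial in $p$.

(ii) Computing the exact average of $TM_j(\mathcal G_M)$ over the MEC is #P-hard.

(iii) Consider a randomized polynomial-time interval based on polynomially many observations, read to polynomially many bits. Suppose it has 95% coverage in every acyclic model that generates an instance. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are infinitely many instances with $|\mathcal J|\le\eta|\mathcal I|$ on which its length is at least $(1-\eta)|\mathcal I|$ with probability greater than $0.8$.

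In the worst case, then, a tractable method gains nothing by assuming acyclicity in place of reinforcing feedback.

Part (ii) contrasts with the fact that an MEC can be counted and sampled in polynomial time (Wienöbst, Bannach and Liśkiewicz, 2022). By Hoeffding's inequality, $O(\eta^{-2})$ uniform draws approximate the average to within $\eta|\mathcal I|$ with high probability.

## 6. Semiparametric Efficient Scores

We return to the nonparametric model. For $b\ge0$, put $s=\omega\mu+b$ and
$$e_x^b=\frac{\Gamma\sqrt{r_xs_x}}{\int\sqrt{rs}},\qquad h_x^b=\frac{r_x}{e_x^b},\qquad \gamma_x^b=E_w[h_x^b\mu_x].\tag{6.1}$$
With all functions evaluated at $w=(C,a)$, define
$$\phi_a[Y]=\frac{1(A=a)}{\pi_a(C)}\Big\{\frac{\omega_XY+b_X}{e_X^b}-\int b-G_w(b)\Big\}+G_w(b)+\gamma_X^b-\int\omega\gamma^b.\tag{6.2}$$
We measure the dependence between $X$ and $Z$ by
$$\Delta(w)=1-\sup\Big\{E_w\Phi(r,u):u\ge0,\ \int u=1\Big\},$$
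where $u$ is a function of $x$ alone. Equivalently, $\Delta=1-\lambda/\Gamma$, where $\lambda$ is the top eigenvalue of the trace-one kernel $E_w\sqrt{r_xr_{x'}}$. Hence $\Delta\ge1-1/\Gamma$. Also, $\Delta(w)=0$ exactly when $\Gamma=1$ and $X$ is independent of $Z$ given $W=w$.

**Theorem 6.1.** Suppose Assumption 2.1 holds and $\Delta(W)\ge\varepsilon$ almost surely. Then $G_w$ has a unique maximizer $b^*$ over $b\ge0$. The functional $\Lambda_a(Y)$ is pathwise differentiable in the nonparametric model, with efficient influence function $\phi_a[Y]-\Lambda_a(Y)$ evaluated at $b=b^*$.

Let $\phi_{TE}=\kappa(C,1)-\kappa(C,0)+(2A-1)\{Y-\kappa(W)\}/\pi_A(C)$. The efficient influence functions of the endpoints are then $\psi^\pm-TM_j^\pm$, where
$$\psi^-=\phi_{TE}-1+\phi_1[1-Y]+\phi_0[Y],\qquad \psi^+=\phi_{TE}+1-\phi_1[Y]-\phi_0[1-Y].$$

Formula (6.2) is an augmented inverse probability weighted score (Robins, Rotnitzky and Zhao, 1994). Its propensity for $X$ is the least favorable mechanism $e^{b^*}$.

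## 7. Asymptotic Behavior

On an independent training sample, estimate $\pi,\kappa,\omega,r,\mu$ and $Q$. The estimates are required to obey the bounds that Assumption 2.1 implies for their targets. Hats denote plug-in quantities.

Fix $\bar b>0$, and let $\hat b(w)$ be a measurable maximizer of $\hat G_w$ over $\mathcal B=\{b:0\le b\le\bar b\}$. Let $\widehat{TM}{}_j^\pm$ be the mean of $\hat\psi^\pm$ over $n$ new observations. Let $\hat\sigma^\pm$ be the larger of its sample standard deviation and an arbitrary fixed $\sigma_0>0$.

The nuisance error is measured by
$$D(w)^2=(\hat\pi_a-\pi_a)^2+(\hat\kappa-\kappa)^2+\|\hat\omega-\omega\|^2+E_w\big(\|\hat r-r\|^2+\|\hat\mu-\mu\|^2\big)+\sup_t\|(\hat Q_w-Q_w)t\|^2.$$
Here $t$ ranges over $\hat h^b$ and $\hat h^b\hat\mu$ for $b\in\mathcal B$, for both outcomes $Y$ and $1-Y$. Thus $\hat Q$ enters only through regressions of bounded functions on $W$.

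**Assumption 7.1.** $E[D(W)^2\mid\text{training sample}]=o_P(n^{-1/2})$.

**Theorem 7.2.** Consider any sequence of laws satisfying Assumption 2.1, with a common $\varepsilon$, and Assumption 7.1.

(i) The interval
$$\big[\widehat{TM}{}_j^--z_{1-\alpha/2}\,\hat\sigma^-/\sqrt n,\ \ \widehat{TM}{}_j^++z_{1-\alpha/2}\,\hat\sigma^+/\sqrt n\big]$$
contains $[TM_j^-,TM_j^+]$ with probability at least $1-\alpha-o(1)$.

(ii) If also $\Delta(W)\ge\varepsilon$ and $\bar b\ge10/\varepsilon^3$, then
$$\widehat{TM}{}_j^\pm=\frac1n\sum_{i=1}^n\psi_i^\pm+o_P(n^{-1/2}).$$

By (ii), cross-fitting (Chernozhukov et al., 2018) attains the efficiency bound with the full sample. Part (i) uses the fact that every $b\ge0$ gives a valid bound. Dorn, Guo and Kallus (2025) and Ji, Lei and Spector (2023) use duality in the same way for other partially identified parameters.

## 8. Discussion

The effect of an individual mediator can be bounded without learning a graph, and the bounds allow feedback. The essential assumption is Assumption 2.2(ii). It can fail if $M_j$ shares a hidden cause with another mediator, or if the outcome is confounded.

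Sharpness is relative to the stated models. For a finite-valued mediator, full independence of $U$ and $V$ is stronger than Assumption 2.2 and may give a smaller set. The systems in Theorem 4.3(iii) are only piecewise smooth, so global smoothness or monotonicity may also give more. We have not treated inference for the endpoints in Proposition 4.4, or the joint identified set for several mediators.

## Appendix: Technical Proofs

### A.1 The Conditional Program

Fix $w$, write $E$ for $E_w$, and suppose $\varepsilon\le r\le1/\varepsilon$. Let $g_x(z)$ be bounded and bounded away from zero, with $\int g\le1$. The main case is $g=\omega\mu$.

Put $G(b)=E\Phi(r,g+b)-\int b$, and define $e^b,h^b$ by (6.1) with $s=g+b$. Call $h$ *feasible* if it satisfies (4.1) and $Eh_x\le1$ for almost every $x$.

For bounded $u$, direct differentiation at $t=0$ gives
$$\frac d{dt}\Phi(r,s+tu)=\int h^bu,\qquad \frac{d^2}{dt^2}\Phi(r,s+tu)=-\frac{\Phi(r,s)}2\operatorname{var}_{e^b/\Gamma}\Big(\frac us\Big).\tag{A.1}$$
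Thus $G$ is concave, with gradient $Eh^b-1$. Also $\int h^bs=\Phi(r,s)$.

**Lemma A.1.**

(a) If $h$ is feasible and $b\ge0$, then $\int E[hg]\ge G(b)$.

(b) Some feasible $h^*$ satisfies $\int r/h^*=\Gamma$ and $\int E[h^*g]=\sup_{b\ge0}G(b)$. If $\Delta=0$, one can take $h^*=1$. If $\Delta>0$, one can take $h^*=h^{b^*}$ for a maximizer $b^*\le10/(\varepsilon\Delta^2)$, and $b_x^*$ depends on $x$ only through the functions $r_x$ and $g_x$.

(c) If $\Delta>0$, then $G(b^*)-G(b)\ge c\|b-b^*\|^2$ for $0\le b\le\bar b$. The constant $c>0$ depends only on $\varepsilon,\bar b,\Gamma,\nu(\mathcal X)$, the bounds on $g$, and a lower bound on $\Delta$.

*Proof.* (a) By Cauchy–Schwarz, $(\int\sqrt{rs})^2\le\int r/h\cdot\int hs$, so $\int hs\ge\Phi(r,s)$. Hence
$$\int E[hg]\ge E\int hs-\int b\ge G(b).$$

(b) If $\Delta=0$, then $\Gamma=1$ and $r$ does not depend on $z$. As $t\to\infty$,
$$\Phi(r,g+tr)=t+\int g+O(1/t).$$
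So $G(tr)\to\int Eg$, which is the value at $h=1$.

Now let $\Delta>0$ and put $L=\int b$. We have $\sqrt{g+b}\le\sqrt g+\sqrt b$, $\Phi(r,g)\le1$ and $E\Phi(r,b)\le(1-\Delta)L$. Therefore
$$G(b)\le1+2\sqrt L-\Delta L.$$
In particular, $G(b)\ge G(0)\ge0$ forces $L\le9/\Delta^2$.

Maximize $G$ over $0\le b\le b_0$, where $b_0>10/(\varepsilon\Delta^2)$. A maximizer $b^*$ exists, because this set is weakly compact in $L^2(\nu)$ and $G$ is concave and continuous. Put $T=\int\sqrt{r(g+b^*)}$. Then $T^2\le1+\int b^*\le10/\Delta^2$, and
$$h_x^{b^*}=\Gamma^{-1}T\sqrt{r_x/(g_x+b_x^*)}.$$
Where $b_x^*>0$, optimality gives $Eh_x^{b^*}\ge1$, and so $b_x^*\le10/(\varepsilon\Delta^2)$. The upper constraint is therefore inactive, and almost everywhere
$$Eh_x^{b^*}\le1,\qquad b_x^*(1-Eh_x^{b^*})=0.$$
Thus $h^{b^*}$ is feasible and $G(b^*)=\int E[h^{b^*}g]$. By (a), both are optimal.

These conditions also show that $b_x^*$ is the least $t\ge0$ with $E[T\sqrt{r_x/(g_x+t)}]\le\Gamma$. This proves the last assertion.

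(c) For $b\ne b^*$, let $u=(b-b^*)/\|b-b^*\|$ and $\varphi(t)=G(b^*+tu)$ on $[0,\|b-b^*\|]$. At a given $t$, put
$$s=g+b^*+tu,\qquad \bar s=s\Big/\!\int s,\qquad \bar u=\int u,\qquad \eta^2=E\|u-\bar u\bar s\|^2.$$
The linear map $u\mapsto u-\bar u\bar s$ is bounded and sends $s$ to zero. Hence $\|u-\bar u\bar s\|\lesssim\inf_\lambda\|u-\lambda s\|$, and (A.1) gives $\eta^2\lesssim|\varphi''|$. Moreover,
$$1=\|u\|\lesssim|\bar u|+\eta,\qquad |\bar u|\,E\|\bar s-E\bar s\|\le2\eta.$$
The function $\Phi(r,\cdot)$ is Lipschitz on functions bounded away from zero and infinity. So (A.1) gives
$$\varphi'=\bar u\{E\Phi(r,\bar s)-1\}+O(\eta)=\bar u\{E\Phi(r,E\bar s)-1\}+O(\eta).$$
Since $E\bar s$ is a density that does not depend on $z$, it follows that $\Delta|\bar u|\le|\varphi'|+O(\eta)$.

Combining these bounds gives $|\varphi'|+|\varphi''|\ge c_0>0$. Both derivatives are nonpositive, so $y=-\varphi'$ satisfies $y+y'\ge c_0$ and $y(0)\ge0$. Therefore $y(t)\ge c_0(1-e^{-t})$. Integrating over the bounded range of $t$ proves (c). ∎

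By (c), $b^*$ is unique. It is measurable in $w$, as the norm limit of near-maximizers chosen from a countable dense set.

### A.2 The Proofs of Section 4

**Proof of Theorem 4.1.** Condition on $W=w$ and write $Q=Q_w$.

In the finite case, $\{X=x,Z\in S\}\subseteq\{Z(x)\in S,N(x)=x\}$ for every Borel set $S$. Hence $r_x(z)Q(dz)\le m(x\mid z)K_x(dz)$.

In the continuous case we count zeros as in the Kac–Rice formula. Let $t\ge0$ be continuous with compact support in $(0,1)\times\mathbb R^{p-1}$. For $\Gamma'>\Gamma$, put
$$T_\delta=\frac1{2\delta}\int t(x,Z(x))\,1\{|N(x)-x|\le\Gamma'\delta\}\,dx.$$
For small $\delta$, the indicator equals one whenever $|x-X|\le\delta$. Thus $\liminf_{\delta\to0}T_\delta\ge t(X,Z)$ almost surely. By Assumption 2.2 and dominated convergence,
$$ET_\delta\to\Gamma'\iint t(x,z)\,m(x\mid z)\,K_x(dz)\,dx.$$
Apply Fatou's lemma and let $\Gamma'\downarrow\Gamma$. This gives
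$$r_x(z)\,Q(dz)\,dx\le\Gamma m(x\mid z)\,K_x(dz)\,dx.$$

In both cases, taking absolutely continuous parts yields $r_x\le\Gamma m(x\mid z)h_x$. Divide by $h_x$ and integrate over $x$ to obtain (4.1).

For the converse, choose a probability mass function $m(x\mid z)\ge r_x/h_x$ for $Q$-almost every $z$, and define it arbitrarily elsewhere. For each $x$, the probability measure $K_x(dz)\,m(x'\mid z)$ dominates $1(x'=x)\,r_x(z)Q(dz)$. The latter is the law of $(Z,X)$ restricted to $\{X=x\}$.

On that event set $(Z(x),N(x),Y(x))=(Z,x,Y)$. On its complement, draw $(Z(x),N(x))$ from the normalized difference of the two measures, and let $Y(x)$ be Bernoulli with mean $\mu_x(Z(x))$. Then $Z(x)\sim K_x$ and Assumption 2.2 holds. Any $[0,1]$-valued version of $\mu$ can be used. ∎

**Proof of Corollary 4.2.** Let $\bar r_x$ be the density of $X$ given $W$. The mean Kullback–Leibler divergence of the law of $Z$ given $(W,X)$ from $K_X$ is
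$$E\log\frac{r_X}{\bar r_Xh_X}=I(X;Z\mid W)+E\log\frac1{h_X}.$$
By (4.1), $E(1/h_X)\le\Gamma$, so the last term is at most $\log\Gamma$. Apply Pinsker's inequality to the $[0,1]$-valued function $\mu_X$. ∎

**Proof of Theorem 4.3.** (i) The density $h$ is feasible, and $\varrho_x=K_x\mu_x\ge E_w[h_x\mu_x]$. Lemma A.1(a), applied to $Y$ and $1-Y$, gives
$$\Lambda_a(Y)\le\Psi_a\le1-\Lambda_a(1-Y).\tag{A.2}$$
For a DAG with parent set $S$, let $r_x^S$ be the density of $X$ given $(W,Z_S)$. Then $h=r/r^S$ is feasible, $E_wh_x=1$, and $E_w[h_x\mu_x]$ is the adjustment formula. So (A.2) holds for it too.

(ii) Choose two points $z^-,z^+$ of probability zero, and set $\mu_x(z^-)=0$ and $\mu_x(z^+)=1$. Take $h^*$ from Lemma A.1(b) with $g=\omega\mu$, and put
$$K_x^-=h_x^*Q_w+(1-E_wh_x^*)\,\delta_{z^-}.$$
By Theorem 4.1 this family is attainable, and it gives the lower bound in (A.2). The same construction with $1-\mu$ and $z^+$ gives the upper bound. Mixtures satisfy (4.1) by convexity, and give all intermediate values.

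The potential outcomes for $a=0$ and $a=1$ can be constructed separately, independently of $A$ given $C$. Hence $\Psi_0$ and $\Psi_1$ vary freely.

(iii) *Step 1: discretization.* Partition $[0,1]$ into dyadic intervals, and $\mathbb R^{p-1}$ into dyadic cubes, of side $2^{-k}$. Define $P^k$ by redrawing $(X,Z)$ uniformly within its cell, keeping $(W,Y)$ fixed. Then $P^k\to P$ in total variation, by martingale convergence. The law $P^k$ satisfies Assumption 2.1 and has the same $TE$.

The functions $r^k$, $r^k\mu^k$ and $\omega^k$ are cell averages of $r$, $r\mu$ and $\omega$. So, for almost every $w$, we have $\Delta^k(w)\to\Delta(w)$, and $G_w^k\to G_w$ uniformly on each set $\{0\le b\le b_0\}$.

If $\Delta(w)>0$, the maximizers eventually lie in one such set, so $\sup G_w^k\to\sup G_w$. If $\Delta(w)=0$, the same limit follows from uniform convergence on these sets and
$$\sup G_w^k\le\int E_w[\omega^k\mu^k]\to\sup G_w.$$
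By bounded convergence, the endpoints under $P^k$ tend to those under $P$. It remains to attain the bounds in (A.2) exactly under $P^k$. We treat the lower bound; the upper bound is symmetric.

*Step 2: the system.* Fix $w$ and drop the superscript $k$. By Lemma A.1(b), $h=h^*$ and $e=r/h$ are constant on cells, and $\int e=\Gamma$. For each cube $l$, let
$$F_l(x)=\Gamma^{-1}\int_0^xe_{x'}(l)\,dx'.$$
For $z\in l$, let $\chi(z)\in[0,1)$ be the relative position of its first coordinate within $l$. With $U$ uniform, define
$$f_X(z,U)=F_l^{-1}\big(U+\chi(z)\bmod1\big).$$
Make an exception at two fixed points $z^0,z^1$. There $f_X$ is uniform on $(1/2,1)$ and on $(0,1/2)$ respectively, and $f_Y=0$. Elsewhere $f_Y$ draws from the conditional law of $Y$.

Split each dyadic interval into pieces of relative lengths $h_x(l)Q_w(l)$, labelled by the cubes $l$, and one blank piece for the remainder. This is possible because $E_wh_x\le1$. Rotate the pattern cyclically within the interval by a uniform amount. Let $l(x)$ be the resulting label, so that $P\{l(x)=l\}=h_x(l)Q_w(l)$. Put
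$$\Pi(x)=\int_0^xe_{x'}(l(x'))\,dx',$$
with integrand zero on blank pieces. Since $he=r$, we have $\Pi(1)=1$ for every rotation.

Let $\xi$ be uniform. On a labelled piece, let $Z(x)$ be the point of the cube $l(x)$ with
$$\chi(Z(x))=F_{l(x)}(x)-\Pi(x)-\xi\bmod1.$$
Its other relative coordinates are independent uniforms that do not depend on $x$. On a blank piece, let $Z(x)=z^0$ if $x<1/2$, and $Z(x)=z^1$ otherwise. This defines $f_Z$. The error $V$ consists of the rotations, $\xi$ and the other uniforms, and is independent of $U$.

*Step 3: verification.* No blank point is an equilibrium. On labelled pieces, $N(x)=x$ holds exactly when $\Pi(x)=U-\xi\bmod1$, apart from endpoints. The continuous function $\Pi$ rises from zero to one and is strictly increasing on those pieces. So there is almost surely exactly one equilibrium $X$, and it lies in the interior of a piece.

Given $V$, the density of $X$ is $\Pi'$. Therefore $(X,l(X))$ has density $e_x(l)h_x(l)Q_w(l)=r_x(l)Q_w(l)$.

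This pair is a function of the rotations and of $U-\xi\bmod1$, so it is independent of $U$. Hence $\chi(Z)=F_{l(X)}(X)-U\bmod1$ is uniform and independent of the pair. The observed law is thus $P^k$.

Near $X$, the path $Z(x)$ is continuous and $N(x)-x=\Gamma(X-x)$. The density of $f_X(z,U)$ is bounded and constant on dyadic intervals. So Assumption 2.2 holds. Finally, $\varrho_x=E_w[h_x\mu_x]$, which attains the bound. ∎

**Proof of Proposition 4.4.** Write $\underline\mu_x=\operatorname{ess\,inf}_z\mu_x$. Now $E_wh_x=1$, so the proof of Lemma A.1(a) applies to every $b\ge-\omega\underline\mu$.

Conversely, apply Lemma A.1(b) to $g=\omega(\mu-\underline\mu+\eta)$, with $0<\eta<\varepsilon$. Complete $h_x^*Q_w$ to a probability measure by adding a multiple of $Q_w$ restricted to $\{\mu_x\le\underline\mu_x+\eta\}$. This family is attainable, and
$$\int\omega\varrho\le\int\omega\underline\mu+\eta+\int E_w[h^*g]\le\sup_{b\ge-\omega\underline\mu}G_w(b)+2\eta.$$
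Let $\eta\to0$, and conclude as in Theorem 4.3(ii). ∎

### A.3 The Proofs of Section 5

**Proof of Theorem 5.1.** Subtract conditional means given $W$, and rescale so that $\Sigma_{jj}=1$. The model becomes
$$X=q^\top Z+U,\qquad Z=vX+V,\qquad \operatorname{cov}(U,V)=0.$$
Write $\langle x,y\rangle=x^\top\Omega^{-1}y$, with norm $|\cdot|$, and let $\delta=v_0-v$. Then
$$\operatorname{cov}(V,X)=\delta,\qquad \operatorname{cov}(V)=\Omega+\delta\delta^\top,\qquad U=(1-\ell)X-q^\top V.$$
So $\operatorname{cov}(U,V)=0$ is equivalent to
$$q=(1-\ell)\frac{\Omega^{-1}\delta}{1+|\delta|^2}.\tag{A.3}$$
Given (A.3), the identity $\ell=q^\top v$ is equivalent to
$$\frac1{1-\ell}=\frac{1+\langle v_0,\delta\rangle}{1+|\delta|^2}.\tag{A.4}$$
Hence $0<1-\ell\le\Gamma$ holds exactly when $1+|\delta|^2\le\Gamma(1+\langle v_0,\delta\rangle)$, that is, when
$$|v-(1-\Gamma/2)v_0|^2\le\Gamma-1+\Gamma^2|v_0|^2/4.$$
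Since $|v_0|^2=R^2/(1-R^2)$, the range of $\theta_j\beta_{-j}^\top v$ over this ellipsoid is the stated interval.

Conversely, take $v$ in the ellipsoid. Define $\ell$ by (A.4) and $q$ by (A.3). Then $q^\top v=\ell$, and $U=X-q^\top Z$ is uncorrelated with $V=Z-vX$.

Choose a unit lower triangular matrix $L$ such that $LV$ has uncorrelated coordinates. The equations
$$X=q^\top Z+U,\qquad Z=(I-L)Z+LvX+LV$$
have independent Gaussian errors, and $\det(I-B)=1-\ell\ne0$. Choose the coefficients of $C$ and $A$ to match $E[M\mid W]$, and keep the outcome equation. ∎

**Proof of Theorem 5.2.** Deciding whether a simple digraph has a Hamiltonian path from $s$ to $t$ is NP-complete, and counting such paths is #P-complete (Garey and Johnson, 1979; Valiant, 1979). We may assume that the digraph has $d\ge3$ vertices and is weakly connected.

*Step 1: construction.* Fix an integer $k\ge3$. Give each arc the *gain* $(k,0)$. Add two closing arcs from $t$ to $s$, labelled $+$ and $-$, with gains $(\pm1-k(d-1),\,1)$. Let $H$ be the matrix whose rows are the gains, and let $J$ be the arc–vertex incidence matrix.

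Let $\zeta\in\mathbb R^2$, $\xi$, $\xi'$ and $\xi_0$ be independent and standard normal. With $L=5k^2d^3$, define the residuals given $A$ by
$$Z=H\zeta+LJ\xi+L^{-1}\xi',\qquad X=\xi_0+\zeta_1/k,\qquad Y=-2k\zeta_2.$$
Thus there is one mediator for each arc, in addition to $X$. Let $A$ be a fair coin that shifts every mediator by one. By joint normality, the law has the form (5.1).

The residual covariance matrix has condition number polynomial in $k$ and $d$. Indeed, its entries are polynomially bounded, and the map from $(\zeta_2,\xi_0,\xi')$ to $(Y,X,Z)$ is triangular with a polynomially bounded inverse.

For a complete DAG in which $X$ has parents $Z_S$, the effect is
$$\tau(S)=\frac{\operatorname{cov}(X,Y\mid Z_S)}{\operatorname{var}(X\mid Z_S)}=\frac{-2\Xi_{12}}{1+k^{-2}\Xi_{11}},\qquad \Xi=\operatorname{cov}(\zeta\mid Z_S).$$

*Step 2: conditioning reveals the gains of cycles.* Restrict $H$ and $J$ to the rows in $S$. Let $P_0$ be the projection onto $\ker J^\top$. This kernel is spanned by the signed indicators $c$ of the simple cycles in $S$, where arcs may be traversed backwards. Each has $c^\top c\le d$, and its gain $H^\top c$ is an integer vector of norm at most $2kd$.

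Let $\mathcal L_S\subseteq\mathbb R^2$ be the span of these gains, and let $P_S$ be the projection onto it. We have
$$\Xi^{-1}=I+H^\top(L^2JJ^\top+L^{-2}I)^{-1}H=I+L^2H^\top P_0H+E_S,$$
with $E_S\succeq0$. The nonzero eigenvalues of a graph Laplacian on $d$ vertices are at least $d^{-2}$, and $\|H\|_{\rm op}^2\le4k^2d^4$. So $\|E_S\|_{\rm op}\le4k^2d^6/L^2$.

The matrix $H^\top P_0H$ has range $\mathcal L_S$, and it dominates $gg^\top/d$ for each cycle gain $g$. If its rank is one, its nonzero eigenvalue is at least $1/d$. If its rank is two, it dominates $(g_1g_1^\top+g_2g_2^\top)/(2d)$ for two independent integer gains. Its smaller eigenvalue is then at least $1/(16k^2d^3)$, by dividing the determinant of the latter matrix by its trace. Consequently
$$\|\Xi-(I-P_S)\|_{\rm op}\le\frac{4k^2d^6+16k^2d^3}{L^2}\le k^{-2},\qquad |\tau(S)-2(P_S)_{12}|\le3k^{-2}.$$

*Step 3: only Hamiltonian paths matter.* If $\mathcal L_S$ is zero, the plane, or the first axis, then $(P_S)_{12}=0$.

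Otherwise $\mathcal L_S$ is a line spanned by the gain of a simple cycle with exactly one closing arc. This gain is $(y,1)$, where $y=\pm1-ki$. Here $i\ge0$ is $d-1$ minus the excess of forward over backward arcs on the cycle's path from $s$ to $t$. Also $2(P_S)_{12}=2y/(1+y^2)$.

If $i\ge1$, this has absolute value at most $2/(k-1)$. If $i=0$, the path is a directed Hamiltonian path and the value is $\pm1$. In that case $S$ contains no further arc, since any further arc would close a cycle with a nonzero gain on the first axis. Conversely, a Hamiltonian path together with one closing arc gives exactly this line.

Let $\tau_0(S)=\pm1$ if $S$ consists of a Hamiltonian path and the closing arc $\pm$, and let $\tau_0(S)=0$ otherwise. We have shown that
$$|\tau(S)-\tau_0(S)|\le4/k\quad\text{for every }S.\tag{A.5}$$

For the set of all arcs, $\mathcal L_S$ is the plane. Theorem 5.1 and Step 2 therefore give
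$$|\mathcal I|^2=\frac{\operatorname{var}(Y\mid X)-\operatorname{var}(Y\mid X,Z)}{\operatorname{var}X}\cdot\frac{\operatorname{var}X-\operatorname{var}(X\mid Z)}{\operatorname{var}(X\mid Z)}=4+O(k^{-2}).$$

*Step 4: faithfulness.* Add $\delta$ times the Hilbert matrix to the residual covariance. All minors of the Hilbert matrix are nonzero. So every minor of the sum is a nonzero polynomial in $\delta$, with rational coefficients of polynomial bit length.

By Cauchy's bound on roots, none of these minors vanishes at $\delta=2^{-K}$, for a sufficiently large $K$ polynomial in $d$ and $\log k$. The covariance is then faithful to every complete DAG. Enlarging $K$ preserves the bounds on the condition number and on $|\mathcal I|$, and preserves (A.5) with $5/k$ in place of $4/k$.

*Step 5: conclusions.* The MEC consists of all orderings, so every $S$ occurs. Hence $|\mathcal J|\ge2-10/k$ if there is a Hamiltonian path, and $|\mathcal J|\le10/k$ otherwise. A large constant $k$ proves (i).

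For (ii), omit the closing arc $-$. The bound (A.5) is unaffected. If $p-1<d$ there is no Hamiltonian path, so assume otherwise. A given set of size $d$ is the parent set in $d!(p-1-d)!$ of the $p!$ orderings. The average is therefore within $5/k$ of
$$\frac{d!\,(p-1-d)!}{p!}\times\#\{\text{Hamiltonian paths}\}.$$
Taking $k=20\,p!$, which has polynomial bit length, determines the count by rounding.

For (iii), use the instances from (i). If there is a Hamiltonian path, the same law is generated by two DAGs whose effects differ by at least $2-10/k$. The interval then has at least this length with probability at least $0.9$.

Choose $k$ so that $2-10/k\ge(1-\eta)|\mathcal I|$ on all these instances. If (iii) failed, the same event would have probability at most $0.8$ on all but finitely many instances without a Hamiltonian path. Rounded Gaussian data can be simulated in polynomial time with negligible error. Repeated simulation would then decide the Hamiltonian path problem in BPP. ∎

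### A.4 The Proofs of Sections 6 and 7

Condition on the training sample. Implicit constants depend only on $\varepsilon,\bar b,\Gamma$ and $\nu(\mathcal X)$.

**Lemma A.2.** Under Assumption 2.1,
$$\big|E\hat\phi_a-E\,G_{(C,a)}(\hat b)\big|\lesssim ED(W)^2.$$
If also $\Delta\ge\varepsilon$ and $\bar b\ge10/\varepsilon^3$, then
$$|E\hat\phi_a-\Lambda_a|+E(\hat\phi_a-\phi_a)^2\lesssim ED(W)^2.$$

*Proof.* Fix $w=(C,a)$. For $b\in\mathcal B$, the functions $r$, $s$ and their estimates are bounded away from zero and infinity. The maps in (6.1) are therefore Lipschitz. Also,
$$G(b)=\int\omega\gamma^b+\int b\,(E_wh^b-1).$$
So the plug-in errors in $G(b)$, $\nabla G(b)$, $\gamma^b$ and $e^b$ are $O(D(w))$, uniformly on $\mathcal B$. The last is measured in $L^2(\nu\times Q_w)$.

Let $s=\omega\mu+\hat b$, $e=e^{\hat b}$ and $\hat e=\hat e^{\hat b}$. Since $\int e=\int\hat e=\Gamma$,
$$\int\frac{rs}{\hat e}=\Phi(r,s)+\frac{\Phi(r,s)}\Gamma\int\frac{(\hat e-e)^2}{\hat e}.$$
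Let $\mathcal R$ be the conditional mean of the last term, and put $\tilde\gamma=E_w[r\mu/\hat e]$. Taking expectations in (6.2) gives
$$E[\hat\phi_a\mid C]-G(\hat b)=\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)(G-\hat G)(\hat b)+\frac{\pi_a}{\hat\pi_a}\mathcal R+\int(\hat\omega-\omega)\Big(\frac{\pi_a}{\hat\pi_a}\tilde\gamma-\hat\gamma^{\hat b}\Big).$$
Each term is $O(D(w)^2)$. Averaging over $C$ and using $\pi_a\ge\varepsilon$ proves the first claim.

Under the additional conditions, $b^*\in\mathcal B$. Lemma A.1(c) and the optimality of $\hat b$ give
$$c\|\hat b-b^*\|^2\le G(b^*)-G(\hat b)\le(G-\hat G)(b^*)-(G-\hat G)(\hat b)\lesssim D(w)\|\hat b-b^*\|.$$
Hence $\|\hat b-b^*\|\lesssim D(w)$ and $G(b^*)-G(\hat b)\lesssim D(w)^2$. The second claim follows from the first and the Lipschitz property of (6.2). ∎

**Proof of Theorem 6.1.** Uniqueness follows from Lemma A.1(c). Let $dP_t=(1+tu)\,dP$, with $u$ bounded and centered. For small $t$, the law $P_t$ satisfies the assumptions with $\varepsilon/2$.

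Apply Lemma A.2 with $P_t$ as the true law, the nuisance functions of $P$ as the estimates, and $\bar b=80/\varepsilon^3$. Then $D=O(t)$, so
$$\Lambda_a(P_t)=E_{P_t}\phi_a+O(t^2)=\Lambda_a(P)+tE_P[\phi_au]+O(t^2).$$
Such scores are dense in the centered subspace of $L^2(P)$. Thus $\phi_a-\Lambda_a$ is the efficient influence function. ∎

**Proof of Theorem 7.2.** The bias of $\hat\phi_{TE}$ is a product of the errors in $\hat\pi$ and $\hat\kappa$. Both this bias and $E(\hat\phi_{TE}-\phi_{TE})^2$ are $O(ED(W)^2)$.

(i) Since $E\,G_{(C,a)}(\hat b)\le\Lambda_a$, Lemma A.2 gives
$$E\hat\psi^-\le TM_j^-+o_P(n^{-1/2}),\qquad E\hat\psi^+\ge TM_j^+-o_P(n^{-1/2}).$$
Given the training sample, the summands are i.i.d. and uniformly bounded.

Fix $v>0$. If their variance exceeds $v$, the Berry–Esseen theorem and consistency of the sample variance bound the one-sided error by $\alpha/2+o(1)$. Otherwise, Chebyshev's inequality bounds it by $O(v/\sigma_0^2)+o(1)$. Choose $v$ small and add the two one-sided errors.

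(ii) By Lemma A.2, the conditional mean of $\hat\psi^\pm-\psi^\pm$ is $o_P(n^{-1/2})$, and its conditional variance is $o_P(1)$. Chebyshev's inequality completes the proof. ∎
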